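# Lower Bounds for Branch & Price on Fixed Virtual Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Experiments with Branch & Price for the Virtual Network Embedding Problem (VNEP) suggest that small virtual networks are easy to embed. This work studies how far branching and cutting can go when the virtual network is fixed. We consider binary search trees for the path formulation in which pricing is free. Each step may add inequalities with arbitrary real coefficients on the path variables, justified by at most two inequalities valid for the current relaxation.

With at most two virtual links, a tree of polynomial size always exists. For every virtual network with positive demands and three different link demands, there are arbitrarily large $n$-node substrates on which every tree that solves the instance has at least $2^{n^{1/11}}$ nodes. If the added inequalities involve only placements and arc flows, two different link demands are enough. For the compact arc formulation, the same bound holds for two unit-demand links with fixed endpoints on a planar hexagonal grid.

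**Keywords:** Branch & Price. Virtual Network Embedding. General Disjunctions. Lower Bounds.

## 1 INTRODUCTION

In network virtualization, a provider runs the networks of its customers on one physical substrate. Each virtual node needs a host and each virtual link needs a path, within the available capacities. Finding the cheapest such mapping is the Virtual Network Embedding Problem.

Moura (2015) solves this problem with a Branch & Price (B&P) algorithm whose variables are substrate paths. In his experiments the running time depends much more on the virtual network than on the substrate, and most instances with up to eight virtual nodes are solved. Proving infeasibility is the weak point. The thesis asks for better ways of detecting it, and proposes adding cover inequalities.

This work bounds what such improvements can achieve. The bounds are unconditional and count only the nodes of the search tree. They allow *robust* inequalities, which involve only placements and arc flows. The main bound also allows *arbitrary* inequalities, which give each path its own coefficient and may make pricing intractable.

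For a fixed virtual network with positive demands, and the search trees defined in Section 3.3, the contributions are:

- with at most two links, arbitrary inequalities always give a tree of polynomial size (Theorem 3.4.1);
- with three different link demands, some $n$-node substrates require $2^{n^{1/11}}$ tree nodes even with arbitrary inequalities (Theorem 5.2.1). A triangle with link demands 1, 2 and 3 is an example;
- with robust inequalities, two different link demands give the same bound (Theorem 5.3.1);
- in these two cases, certifying the optimum within a factor $n^{1-\varepsilon}$ can require $2^{n^{\varepsilon/23}}$ nodes (Corollary 1);
- in the compact formulation, $2^{n^{1/11}}$ nodes are needed to prove that two paths with alternating ends on the boundary of a hexagonal grid must meet (Theorem 6.2.1).

Table 1.1: Worst-case size of a smallest tree for the path formulation, when link demands are pairwise different

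| Added inequalities | One link | Two links | Three or more links |
|---|---|---|---|
| Robust | polynomial | at least $2^{n^{1/11}}$ | at least $2^{n^{1/11}}$ |
| Arbitrary | polynomial | polynomial | at least $2^{n^{1/11}}$ |

Chapter 2 reviews related work. Chapter 3 defines the models and proves the upper bound. Chapter 4 develops a general lower bound, which Chapters 5 and 6 apply to the two formulations. Chapter 7 concludes.

## 2 RELATED WORK

### 2.1 Virtual Network Embedding Problem

Moura (2015) and Moura, Gaspary and Buriol (2018) give the algorithm studied here. Barnhart, Hane and Vance (2000) give a branching rule and lifted cover inequalities for unsplittable flows. Rost and Schmid (2020) prove hardness and inapproximability for many variants of the VNEP, and Benhamiche et al. (2025) study uniform demands. Such results do not bound the size of a tree whose pricing problems are solved for free. Benhamiche et al. (2026) give valid inequalities that describe the polytope for one link on a substrate path.

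### 2.2 Lower Bounds for Branch & Bound

Branch & Bound with general disjunctions is also known as Stabbing Planes (BEAME et al., 2018). Dadush and Tiwari (2020) and Dey, Dubey and Molinaro (2023) prove exponential lower bounds for programs with exponentially many constraints. Fleming et al. (2021) treat small coefficients.

The closest result is that of Gläser and Pfetsch (2024). They prove a bound of $2^{\Omega(N^{1/6-\varepsilon})}$ for a compact clique–coloring program with $N$ variables. They use monotone interpolation (PUDLÁK, 1997), which divides a program into two sides and extracts a monotone circuit that tells which side is infeasible.

Dividing the links in this way gives no bound for three links. One side receives at most one link, and whether a link can be routed on given edges is a connectivity question, which has small monotone circuits. Our proof keeps three sides apart instead.

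The proof builds on the following ideas.

- Hiding a variable in a table behind a pointer is due to Raz and McKenzie (1999).
- Garg et al. (2020) extend this to dag-like proofs by discarding small sets of inputs at each line. Göös et al. (2020) treat many parties.
- Inputs shared among several parties are used for rank and tree-like bounds by Beame, Huynh and Pitassi (2010).
- Lovett et al. (2022) use sunflower theorems where we use the related theorem of Park and Pham (2024).
- Sheshadri (2026) scores a partial assignment by a value attained on a large set, as our levels do.
- Recursing only into the smaller subtree is used by Fleming et al. (2021) and Gläser and Pfetsch (2024).
- The final adversary plays the width game of Atserias and Dalmau (2008).

### 2.3 Related Problems

Two disjoint paths in an undirected graph can be found in polynomial time (SEYMOUR, 1980). Buss (2006) studies the statement that two paths with alternating ends on a grid must meet. He gives short Frege proofs, and lower bounds for constant-depth Frege by a reduction from the pigeonhole principle. Nguyen and Cook (2012) improve the upper bound. Chapter 6 follows Buss in using pigeonholes and words in two colors. We know of no earlier superpolynomial bound for this statement under general disjunctions.

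## 3 VIRTUAL NETWORK EMBEDDING PROBLEM

### 3.1 Problem Definition

The substrate and the virtual network are simple undirected graphs, and the substrate has $n$ nodes. Substrate nodes have CPU capacities, and each edge $e$ has a bandwidth $B_e$. Virtual nodes have CPU demands, and each link $k$ has a demand $B_k$. All demands are positive.

An embedding places the virtual nodes on distinct hosts with enough CPU, and routes each link on one simple path between its hosts. The demands routed through $e$ may not exceed $B_e$ in total. The cost is the total bandwidth used.

We write $[m]=\{1,\dots,m\}$. Logarithms are binary.

### 3.2 Models

Let $P^k$ be the set of simple paths whose edges can carry link $k$ and whose ends can host its ends. Let $M$ be the largest virtual degree. The **Flow-based Model** of Moura (2015) has binary variables $x_{v,s}$, for each node $s$ able to host $v$, and $z_p$:

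$$
\begin{aligned}
\min\ & \sum_k\sum_{p\in P^k}B_k|p|\,z_p\\
\text{s.t. }& \sum_s x_{v,s}=1\ \ \forall v,\qquad \sum_v x_{v,s}\le1\ \ \forall s,\qquad \sum_{p\in P^k}z_p=1\ \ \forall k,\\
& \sum_k\ \sum_{p\in P^k\text{ placing }v\text{ at }s}z_p\le Mx_{v,s}\quad\forall v,s,\\
& \sum_k\ \sum_{p\in P^k:\,e\in p}B_kz_p\le B_e\quad\forall e.
\end{aligned}
$$

The last constraints are the *bandwidth constraints*. The *arc flow* of link $k$ on an oriented edge is the sum of $z_p$ over the paths of $P^k$ that traverse the edge in that direction. An inequality is *robust* if it involves only $x$ and the arc flows.

The **Compact Model** has the arc flows as binary variables. It has placement constraints, flow conservation, and bandwidth constraints that count both directions of an edge.

In either model, a *selection* is a binary vector that satisfies all constraints except possibly the bandwidth constraints.

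### 3.3 Search Trees

The root of a *search tree* holds the linear relaxation of the model, with all its columns. At an internal node with relaxation $Q$, the algorithm chooses:

- two inequalities $F\ge0$ and $F'\ge0$ that are valid for $Q$;
- two inequalities $L\ge0$ and $L'\ge0$ such that every selection with $F\ge0$ and $F'\ge0$ satisfies at least one of them.

The two children add $L\ge0$ and $L'\ge0$, respectively. Coefficients are arbitrary reals. The tree is *robust* if all added inequalities are robust.

This definition includes branching on any *split*, that is, on whether an integer combination of the variables is at most $t$ or at least $t+1$, for an integer $t$. In the Flow-based Model it also includes the rule of Barnhart, Hane and Vance (2000).

A cut is the case $L'=-1$. A lifted cover inequality for an edge follows from one bandwidth constraint. A split cut, and hence a Chvátal–Gomory cut, follows from two valid inequalities, one obtained by linear programming duality on each side of the split.

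The *bound* of a tree is the smallest relaxation value at a leaf, where an empty relaxation has value $\infty$. The tree *solves* the instance if its bound equals the optimum, which is $\infty$ for an infeasible instance.

### 3.4 Small Trees for Two Links

**Theorem 3.4.1.** *Fix a virtual network with at most two links. In the Flow-based Model, every instance is solved by a tree with $n^{O(1)}$ nodes that branches only on splits with coefficients in $\{-1,0,1\}$. With one link the tree is robust.*

*Proof.* Enumerate the placements by branching on $x$. With at most one link, each remaining relaxation is empty or has an integral optimum.

With two links, let link 1 run from $s_1$ to $t_1$. For $q\in P^2$, let $G_q$ consist of the edges that can still carry link 1 when link 2 uses $q$. Define:

- $A(s,t)$, the sum of $z_p$ over the paths $p\in P^1$ that are at $s$ after $t$ edges;
- $D(s,t)$, the sum of $z_q$ over the paths $q\in P^2$ for which $s$ is within distance $t$ of $s_1$ in $G_q$.

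We establish $A(s,t)\le D(s,t)$ for all $s$ and all $t<n$. For $t=0$ it already holds.

Suppose it holds for $t$, and fix $s$. Let $A_i$ be the part of $A(s,t+1)$ that arrives from the first $i$ neighbors of $s$, so that $A_0=0$. For $i=1,2,\dots$, branch on $A_i-D(s,t+1)\le0$ or $\ge1$, and continue in the first child.

The second child is empty. In it $A_i=1$ and $D(s,t+1)=0$, so $A_{i-1}=0$. Hence every $p$ in the support arrives from the $i$-th neighbor $s'$, and $D(s',t)\ge A(s',t)=1$. For every $q$ in the support, the edge $s's$ is therefore missing from $G_q$. Its capacity is at least $B_1$, so $q$ uses it and its capacity is below $B_1+B_2$. This violates its bandwidth constraint.

Finally, for $t=1,\dots,n-1$, branch on $A(t_1,t)\ge1$ or $\le0$, and continue in the second child. The last second child is empty. In a first child $D(t_1,t)=1$, so each $q$ in the support belongs to an embedding of cost at most $B_1t+B_2|q|$. The relaxation value is thus at least the optimum. $\square$

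## 4 HIDDEN ASSIGNMENTS

This chapter gives a condition under which all search trees are large. We take an unsolvable tiling problem and hide its variables behind pointers. Throughout, $w$ is a sufficiently large integer, and

$$r=16w,\qquad m=w^2\lceil\log w\rceil^3.$$

### 4.1 A Tiling Problem

Let $U=[r]\times[r-1]$. From each integer point $(i,j)$, a *row wire* leads to $(i,j+1)$ and a *column wire* leads to $(i+1,j)$. A wire is *inner* if both its ends are in $U$, and *outer* if exactly one is.

Outer wires have prescribed bits. The bit is 1 on the row wires entering the points $(i,1)$ and on the column wires leaving the points $(r,j)$. It is 0 on the other outer wires.

A *tile* at $u\in U$ gives a bit to each of the four wires at $u$. It respects the prescribed bits, and its two entering bits have the same sum as its two leaving bits. The set $\Sigma_u$ of tiles at $u$ has between two and six elements.

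An *assignment* $b$ chooses a tile $b_u$ at each $u$. It *violates* an inner wire if the two ends give that wire different bits. Every assignment violates a wire, since otherwise summing over $U$ would give $r=r-1$.

Let $\mu$ be a partial matching of rows to columns that covers row $i$ and column $j$. It defines a tile at $(i,j)$:

- the entering and leaving row bits indicate $\mu(i)\ge j$ and $\mu(i)>j$;
- the entering and leaving column bits indicate $\mu^{-1}(j)<i$ and $\mu^{-1}(j)\le i$.

A partial assignment is *safe* if one matching defines all its tiles.

**Lemma 4.1.1.** *A safe partial assignment violates no wire, and its restrictions are safe. If it assigns fewer than $8w$ points, it has a safe extension to any further point.*

*Proof.* The first sentence follows from the definition. For the second, keep only the pairs of $\mu$ that cover rows and columns of assigned points. There are at most $r-2$ of them. So the new row can be matched if necessary, and then so can the new column. $\square$

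### 4.2 Tables and Pointers

A *table* $X$ has an entry $X(u,a)\in\Sigma_u$ in each *cell* $(u,a)\in U\times[m]$. A *pointer* is a vector $\alpha\in[m]^U$. It reads the assignment $X[\alpha]$ given by $X[\alpha]_u=X(u,\alpha_u)$.

The *density* of a set $R$ of tables is the fraction of all tables that it contains. The set $R$ *shatters* a set of cells if every way of filling those cells occurs in $R$. Put

$$d=\lceil w^2\log(14|U|m)\rceil+1=O(w^2\log w).$$

A $\pi$-random set contains each element independently with probability $\pi$. We use the Kahn–Kalai conjecture, proved by Park and Pham (2024), in the following form.

> There is an absolute constant $K$ with this property. Let $\mathcal F$ be an up-closed family of subsets of an $N$-element set, $N\ge2$, that contains a $\pi$-random set with probability at most $1/2$. Then there is a family $\mathcal G$ such that every member of $\mathcal F$ contains a member of $\mathcal G$, and $\sum_{G\in\mathcal G}(\pi/(K\log N))^{|G|}\le1/2$.

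**Lemma 4.2.1.** *Let $R$ have density at least $2^{-d}$. There is a family $\mathcal G(R)$ of nonempty sets of cells such that*

$$\sum_{G\in\mathcal G(R)}(48/m)^{|G|}\le\tfrac12,$$

*and $R$ shatters every set of cells that contains no member of $\mathcal G(R)$.*

*Proof.* We first show that any set of tables shatters a $\frac16$-random set of cells with probability at least its density. This is a variant of the inequalities of Karpovsky and Milman (1978) and Pajor (1985).

Use induction on the number of cells, the case of no cells being trivial. Split the set into $q\le6$ slices by the entry of the last cell. Suppose a set $G$ of other cells is shattered by $s$ slices. Then $G$ is shattered if $s\ge1$, and $G$ together with the last cell is shattered if $s=q$. Since $\frac56\mathbf 1_{s\ge1}+\frac16\mathbf 1_{s=q}\ge s/q$, averaging over $G$ completes the induction.

Now let $\pi=1/(6d)$. Subsets of shattered sets are shattered. The union of $d$ independent $\pi$-random sets is $\pi'$-random for some $\pi'\le1/6$, so $R$ shatters all $d$ of them with probability at least $2^{-d}$. Hence it shatters one with probability at least $1/2$.

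Apply the theorem above to the unshattered sets. For large $w$ we have $48/m\le\pi/(K\log(|U|m))$. The bound on the sum excludes the empty set from the family. $\square$

### 4.3 From Search Trees to Refutations

An *input* is a tuple $\omega=(\alpha,\beta,X,Y)$ of two pointers and two tables with

$$X[\alpha]=Y[\beta].$$

This common value is its *hidden assignment*. Let $\Omega$ be the set of inputs. A real function on $\Omega$ is *additive* if it has the form

$$f(\beta,X)+g(\alpha,\beta)+h(\alpha,Y).$$

No term sees both a table and the pointer that reads it.

An *encoding* of a VNEP instance is a map $\xi$ from $\Omega$ to selections with two properties.

- **(E1)** For every affine function $L$ of the variables, $L(\xi(\omega))$ is additive.
- **(E2)** For every substrate edge $e$ and all pointers $\alpha,\beta$, there is an inner wire with this property: whenever $\omega$ has these pointers and $\xi(\omega)$ overloads $e$, the hidden assignment violates that wire.

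In a *robust encoding*, (E1) is required only for affine functions of $x$ and the arc flows.

A *threshold set* is the set of inputs on which some additive function is positive. As $\Omega$ is finite, the set on which an additive function is nonnegative is also a threshold set.

In a rooted tree with ordered children, let $\operatorname{path}(j)$ consist of the non-root vertices from the root to $j$, including $j$. A vertex is *visible* from $j$ if it is a child of $j$, or an earlier sibling of a vertex in $\operatorname{path}(j)$. Every vertex visible from $j$ precedes $j$ in postorder.

A *refutation* is such a tree with a threshold set $H_j$ at each non-root vertex. Write $W_j=\bigcap_{i\in\operatorname{path}(j)}H_i$, which is $\Omega$ at the root. Each vertex $j$ must be of one of two kinds.

- *Axiom:* for each pair of pointers, one wire is violated by the hidden assignments of all inputs in $W_j$ with those pointers.
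- *Inference:* $W_j$ is covered by the sets $H_i$ of at most three vertices visible from $j$.

**Lemma 4.3.1.** *Suppose an instance with $E$ substrate edges has an encoding $\xi$, and a search tree with $S$ nodes has a bound larger than the cost of every $\xi(\omega)$. Then there is a refutation with $O(S(S+E))$ vertices and depth at most $1+\log S$. For a robust tree, a robust encoding is enough.*

*Proof.* We may assume that only leaves have empty relaxations. Write $[L<0]$ for the set of inputs with $L(\xi(\omega))<0$, and define $[L\ge0]$ likewise. At each internal search node, call a child with a smallest subtree *light* and the other child *heavy*.

The root and each light node will correspond to a refutation vertex $j$. Starting from that node, we follow heavy children down to a leaf and append children to $j$. We maintain an invariant for each inequality $L\ge0$ added above the current search node: either $W_j\subseteq[L\ge0]$, or $[L<0]$ is the set of a vertex visible from all future children of $j$.

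Let $F\ge0$ be valid for the current relaxation, with $F=-1$ if the relaxation is empty. By Farkas' lemma,

$$F=L_0+\lambda_1L_1+\dots+\lambda_tL_t,\qquad\lambda_i\ge0,$$

where $L_0$ is nonnegative on all selections and $L_1,\dots,L_t$ come from bandwidth constraints and added inequalities.

Append $[L_i<0]$ for each bandwidth constraint. These vertices are axioms by (E2). Then append $[\lambda_1L_1+\dots+\lambda_iL_i<0]$ for $i=0,\dots,t$. The first of these sets is empty. Each later one lies in the union of the preceding one and $[L_i<0]$, so it is an inference by the invariant. The last one contains $[F<0]$. Call this *deriving* $F$.

At an internal node, let $L$ belong to the light child and $L'$ to the heavy child.

1. Derive $F$ and $F'$.
2. Append $[L\ge0]$, and expand this vertex recursively from the light child.
3. Append $[L'<0]$. It lies in $[L\ge0]\cup[F<0]\cup[F'<0]$, so it is an inference.

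The invariant holds for both children.

At the leaf, derive $F=-1$ if the relaxation is empty. Otherwise derive the objective minus the relaxation value. In both cases $[F<0]=\Omega$, so $j$ is an inference from its last child.

Each search node contributes $O(S+E)$ vertices, and a path from the root passes at most $\log S$ light nodes. All appended sets come from combinations of bandwidth constraints and added inequalities. They are threshold sets by (E1), in the robust case too. $\square$

### 4.4 The Size of Refutations

The next lemma replaces arbitrary functions of a table by functions that read few tiles of the hidden assignment. A decision tree here reads one tile $b_u$ in each step.

**Lemma 4.4.1.** *Take an ordered rooted tree with at most $2^w/8$ vertices and depth at most $w$, with a real function $f_i$ on tables at each non-root vertex. For more than half of the pointers $\alpha$, there are functions $\varphi_i$ from assignments to $\mathbb R\cup\{-\infty\}$ such that, for every vertex $j$:*

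*(a) one decision tree of depth at most $w$ computes $\varphi_i(b)$ for all $i\in\operatorname{path}(j)$;*

*(b) if these values are all finite, some table $X$ with $X[\alpha]=b$ satisfies*

$$f_i(X)\ge\varphi_i(b)\ \text{ for } i\in\operatorname{path}(j),\qquad f_i(X)\le\varphi_i(b)\ \text{ for } i\text{ visible from }j.$$

*Proof.* **Pieces.** We first define sets that do not depend on $\alpha$. Let $\delta=(14|U|m)^{-w}$. A *piece* belongs to a vertex, and consists of a partial table and a set of tables extending it. The root has one piece: the empty partial table with the set of all tables.

Let $P$ be a piece of $j$ with set $T$. Start with $R=T$, and process the children $i$ of $j$ in order, as follows.

1. Consider each partial table $\tau$ with at most $w$ cells that extends the partial table of $P$. Among the tables of $R$ extending $\tau$, let $T(P,i,\tau)$ consist of the $\lceil\delta|T|\rceil$ with the largest values of $f_i$, breaking ties arbitrarily. If there are fewer, take them all.
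2. If $T(P,i,\tau)$ has the full size, it forms with $\tau$ a piece of $i$. Its *level* is the minimum of $f_i$ on it.
3. After all $\tau$ have been considered, delete all the sets $T(P,i,\tau)$ from $R$.

The final $R$ is the *residue* of $P$.

A piece at depth $t$ has density at least $\delta^t$. There are at least $2^m\ge\delta^{-w}$ tables, so $\delta|T|\ge1$ whenever $j$ has children. At most

$$\frac{2^w}{8}\,(7|U|m)^w\cdot2\delta|T|=\frac{|T|}{4}$$

tables are therefore deleted. Every residue thus has density at least $\delta^w/2\ge2^{-d}$, and has a family $\mathcal G$ from Lemma 4.2.1.

**Decision trees.** Now fix $\alpha$, and call the cells $(u,\alpha_u)$ *pointed*. A piece is *settled* if no member of its family $\mathcal G$ consists only of pointed cells outside its partial table. The residue of a settled piece shatters the set of all such cells.

Given $b$ and $j$, start at the root piece and treat the vertices $i\in\operatorname{path}(j)$ from the top. Let $P$ be the current piece, and start with $\tau$ equal to its partial table. Repeat the following.

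- If $T(P,i,\tau)$ does not have the full size, give $i$ and the rest of the path the value $-\infty$, and stop.
- If it is a settled piece, let $\varphi_i(b)$ be its level. Make it the current piece and go to the next vertex.
- Otherwise take the first member $G$ of its family that shows it is unsettled. For each $(u,\alpha_u)\in G$, read $b_u$ and add this entry to $\tau$.

The value $\varphi_i(b)$ does not depend on $j$. A run *overflows* if $\tau$ would get more than $w$ cells. Call $\alpha$ *good* if the root piece is settled and no run overflows, for any $j$ and $b$. Then (a) holds.

**Most pointers are good.** Choose $\alpha$ uniformly. The root piece is unsettled with probability at most $\sum_Gm^{-|G|}\le1/96$.

Fix $j$. An overflowing run is described by its sets $G_1,\dots,G_\ell$, the entries read on them, and the depths at which they were chosen. The depths do not decrease, so they can be chosen in at most $2^{w+\ell}$ ways. Given the depths and the earlier sets and entries, the piece that supplies the next set is determined without reference to $\alpha$.

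The sets are disjoint and have total size $g>w$. All their cells are pointed with probability at most $m^{-g}\le4^{-w}(4/m)^g$. A set $G$ can be filled in at most $6^{|G|}$ ways, and every family satisfies $\sum_G(24/m)^{|G|}\le1/4$. So the probability that some run for $j$ overflows is at most

$$\sum_{\ell\ge1}2^{w+\ell}\,4^{-w}\,4^{-\ell}=2^{-w}.$$

Summing over $j$, the pointer fails to be good with probability at most $1/8+1/96<1/2$.

**Proof of (b).** Let $\alpha$ be good. The run for $j$ passes through nested settled pieces. The partial table of the last one consists of pointed cells filled according to $b$. Its residue therefore contains a table $X$ with $X[\alpha]=b$. This table lies in all the nested pieces, which gives the first inequalities.

Let $i$ be visible from $j$, and let $P$ be the piece of this run at the parent of $i$. Either $X$ lies in the residue of $P$, or it lies in a piece formed for a later sibling of $i$. In both cases, $X$ was still in $R$ after $i$ had been processed.

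The run for $i$ also passes through $P$, and it ends with a partial table $\tau$ that $X$ extends. So $X$ was eligible for $T(P,i,\tau)$ and was not chosen. That set therefore has the full size, and $f_i(X)$ is at most its level $\varphi_i(b)$. $\square$

**Lemma 4.4.2.** *No refutation has at most $2^w/8$ vertices and depth at most $w$.*

*Proof.* Suppose one does, with $H_i=\{f_i(\beta,X)+g_i(\alpha,\beta)+h_i(\alpha,Y)>0\}$.

For each $\beta$, Lemma 4.4.1 holds for the functions $f_i(\beta,\cdot)$ and more than half of the pointers $\alpha$. For each $\alpha$, it holds for the functions $h_i(\alpha,\cdot)$ and more than half of the pointers $\beta$. Fix a pair $(\alpha,\beta)$ for which both hold, and call the resulting functions $\varphi_i$ and $\psi_i$.

Say that $b$ *reaches* $j$ if

$$\varphi_i(b)+g_i(\alpha,\beta)+\psi_i(b)>0\quad\text{for all }i\in\operatorname{path}(j).$$

A decision tree of depth at most $2w$ decides this. Every assignment reaches the root.

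Suppose $b$ reaches $j$. The two tables from part (b) form an input $\omega\in W_j$ with hidden assignment $b$. If $j$ is an axiom, it follows that $b$ violates the wire of that axiom. If $j$ is an inference, then $\omega\in H_i$ for one of its at most three vertices $i$. By the second inequalities in (b), $b$ then reaches $i$.

We now walk through the refutation, starting at the root with the empty partial assignment. At vertex $j$ we hold a safe partial assignment on at most $2w$ points, all of whose completions reach $j$.

At an inference, run the decision trees of its at most three vertices, and answer their queries with safe extensions. At most $8w$ points become assigned, so Lemma 4.1.1 permits this. Any completion reaches one of these vertices, say $i$, so the tree of $i$ accepted. Keep only the tiles which that tree read, and move to $i$.

Each move goes backward in postorder, so the walk arrives at an axiom. Extend the partial assignment safely to both ends of the wire of that axiom. Its completions reach the axiom and do not violate the wire, a contradiction. $\square$

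**Theorem 4.4.1.** *Suppose an instance with at most $2^{w/3}$ substrate edges has an encoding $\xi$. Every search tree whose bound exceeds the cost of every $\xi(\omega)$ has more than $2^{w/3}$ nodes. For robust trees, a robust encoding is enough.*

*Proof.* Otherwise Lemma 4.3.1 gives a refutation with $O(2^{2w/3})$ vertices and depth at most $w$, contrary to Lemma 4.4.2. $\square$

The instances in Theorems 5.2.1, 5.3.1 and 6.2.1 have $O(w^2m^4)=O(w^{10}\log^{12}w)$ nodes and edges. For them, $2^{w/3}\ge2^{n^{1/11}}$ when $w$ is large.

## 5 LOWER BOUNDS FOR THE FLOW-BASED MODEL

### 5.1 Attaching the Hosts

Fix a virtual network, and choose *special* links with demands $B_1>\dots>B_q$. A *core* is a graph with edge capacities, CPU capacity zero everywhere, and distinct terminals $s_1,t_1,\dots,s_q,t_q$.

We complete a core to a substrate. For each virtual node, add a host whose CPU capacity equals the demand of that node. For each special link $k$, join its hosts to $s_k$ and $t_k$ by *terminal edges* of capacity $B_k$. For every other link, join its hosts by a *direct edge* whose capacity equals its demand.

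Our encodings use this placement and these direct edges, so only the routes in the core need to be described.

**Lemma 5.1.1.** *If the completed instance is feasible, the special links can be routed in the core, link $k$ between $s_k$ and $t_k$, within the capacities.*

*Proof.* Summed over the hosts, the incident capacity is twice the total link demand. The ends of the paths consume all of it. So every direct or terminal edge is saturated, and no path passes through a host.

A direct edge is then used only by the single link between the virtual nodes placed at its ends, and that link's demand equals its capacity. The remaining links have demands $B_1,\dots,B_q$. The heaviest must use and saturate the two terminal edges of capacity $B_1$. The next must use those of capacity $B_2$, and so on. $\square$

### 5.2 Three Links

Let $B_1>B_2>B_3$. Link 1 will choose the pointers, and links 2 and 3 will each carry a table.

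**Components:** A *conflict* $c=(u_1,\sigma_1,u_2,\sigma_2)$ consists of an inner wire from $u_1$ to $u_2$ and tiles $\sigma_1,\sigma_2$ at its ends that disagree on it. For each conflict $c$, each $i\in\{1,2\}$ and all $a,a'\in[m]$, there is a *test edge* $e(c,i,a,a')$.

We use series and parallel compositions. A series composition has a new *plain* edge at each end and between consecutive parts. Every branch of a parallel composition is a series composition, possibly of one part.

A *gate* has a label "$\alpha_u=a$" or "$\beta_u=a$". Two gates *clash* if they give different values to the same pointer entry. A gate is a series of edges called *locks*, one for each gate with which it clashes. Every occurrence of a gate below is a new gate.

**Core:** There are three networks, and $N_k$ runs from $s_k$ to $t_k$.

- $N_1$ is a series of blocks, one for each clashing pair of gates. A block has two parallel branches, which contain the two locks of that pair.
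- $N_2$ is a series of blocks $(c,a)$, one for each conflict $c$ and each $a\in[m]$. A block has a parallel branch for each $(i,a')\in\{1,2\}\times[m]$. The branch consists of a gate "$\beta_{u_i}=a'$", the test edge $e(c,i,a,a')$, and a second gate "$\beta_{u_i}=a'$".
- $N_3$ is a series of blocks $(u,a')\in U\times[m]$. A block has a parallel branch for each $\sigma\in\Sigma_u$. This branch is a series of sub-blocks, one for each $(c,i)$ with $(u_i,\sigma_i)=(u,\sigma)$. A sub-block has a parallel branch for each $a\in[m]$, consisting of a gate "$\alpha_{u_1}=a$" and the test edge $e(c,i,a,a')$.

Each lock and each test edge belongs to two networks, together with its ends. Otherwise the networks are disjoint. Locks have capacity $B_1$, test edges have capacity $B_2$, and the plain edges of $N_k$ have capacity $B_k$.

There are $O(w^2m^2)$ gates, and each clashes with $O(m^2)$ others. So the core has size $O(w^2m^4)$.

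**Lemma 5.2.1.** *The three links cannot be routed in the core.*

*Proof.* Suppose they can. Link 1 fits only in $N_1$, where it saturates the edges between blocks and one branch of each block. The plain edges of the other branch lead to dead ends. Hence links 2 and 3 use no plain edge of $N_1$.

Call a gate *open* if link 1 uses none of its locks. Only open gates can be traversed, and no two of them clash. Choose pointers $\alpha,\beta$ that agree with all open gates.

Link 2 does not fit on the plain edges of $N_3$, so it stays in $N_2$. It saturates the edges between blocks. In each block it takes one of the two branches $(i,\beta_{u_i})$, since no other branch has an open gate, and it saturates the plain edges and the test edge of that branch.

Link 3 could leave $N_3$ only at an end of a test edge. To return, it would have to traverse a gate of that branch of $N_2$, reach an end of the block, and traverse a gate of another branch. This needs two branches that have open gates and are unused by link 2. There is at most one, so link 3 stays in $N_3$.

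Let $b_u$ be the tile that link 3 chooses in block $(u,\beta_u)$. The assignment $b$ violates a wire, so some conflict $c$ has $b_{u_1}=\sigma_1$ and $b_{u_2}=\sigma_2$. Link 3 then uses both test edges $e(c,i,\alpha_{u_1},\beta_{u_i})$, for $i=1,2$. But link 2 saturates one of them in block $(c,\alpha_{u_1})$. $\square$

**Lemma 5.2.2.** *The completed instance has an encoding.*

*Proof.* Given $\omega=(\alpha,\beta,X,Y)$, route the links as follows.

- In each block, link 1 takes the lock of the first gate that disagrees with $(\alpha,\beta)$.
- In block $(c,a)$, link 2 takes branch $(i,\beta_{u_i})$, where $i=2$ if $X(u_1,a)=\sigma_1$ and $i=1$ otherwise.
- In block $(u,a')$, link 3 takes the tile $Y(u,a')$. In each sub-block it takes $a=\alpha_{u_1}$.

The three paths depend only on $(\alpha,\beta)$, $(\beta,X)$ and $(\alpha,Y)$, respectively. At such a selection, any affine function equals a constant plus its coefficients on these three paths. This proves (E1).

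Links 2 and 3 traverse only gates that agree with the pointers, so only a test edge can be overloaded. Suppose both use $e(c,i,a,a')$, and let $b$ be the hidden assignment. Then $a=\alpha_{u_1}$, $a'=\beta_{u_i}$ and $b_{u_i}=Y(u_i,a')=\sigma_i$.

If $i=1$, the choice of link 2 gives $b_{u_1}=X(u_1,a)\ne\sigma_1$, which is impossible. So $i=2$, and the choice of link 2 gives $b_{u_1}=\sigma_1$. Thus $b$ violates the wire of $c$, which proves (E2). $\square$

**Theorem 5.2.1.** *Fix a virtual network with positive demands and at least three different link demands. For arbitrarily large $n$, there is an infeasible instance with $n$ substrate nodes such that every search tree solving it in the Flow-based Model has at least $2^{n^{1/11}}$ nodes.*

*Proof.* This follows from Lemmas 5.1.1, 5.2.1 and 5.2.2 and Theorem 4.4.1. $\square$

### 5.3 Two Links and Feasible Instances

**Theorem 5.3.1.** *For robust trees, the conclusion of Theorem 5.2.1 holds for every fixed virtual network with positive demands and at least two different link demands.*

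*Proof.* Let $B_1>B_2$. Replace each test edge by two disjoint copies of capacity $B_1$, one in $N_2$ and one in $N_3$. Add to $N_1$ a block whose two branches contain these copies. Join $N_2$ and $N_3$ in series between $s_2$ and $t_2$, and give all their plain edges capacity $B_2$.

As in Lemma 5.2.1, link 2 uses no plain edge of $N_1$, so it traverses $N_2$ and $N_3$ through open gates. By the last paragraph of that proof, it uses both copies of some test edge. Link 1 saturates one of the copies, so the instance is infeasible.

For the encoding, link 2 follows the former routes of links 2 and 3. Link 1 keeps its route in the old blocks. In a new block, it takes the copy in $N_3$ if the route in $N_2$ uses the test edge, and the copy in $N_2$ otherwise.

Each arc flow depends on only one of $(\alpha,\beta)$, $(\beta,X)$ and $(\alpha,Y)$. An overload occurs only where the former routes shared a test edge. So this is a robust encoding, and Theorem 4.4.1 applies. $\square$

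**Corollary 1.** *Fix $0<\varepsilon<1$, and a virtual network and class of trees as in Theorem 5.2.1 or 5.3.1. For arbitrarily large $n$, there is a feasible instance on which every such tree with bound at least $\mathrm{OPT}/n^{1-\varepsilon}$ has at least $2^{n^{\varepsilon/23}}$ nodes.*

*Proof.* Let the instance above have $n_0$ nodes, and let $q$ be its lightest special link. Join $s_q$ to $t_q$ by a new path of length $\lceil n_0^{2/\varepsilon}\rceil$, with bandwidth $B_q$ and no CPU.

The instance becomes feasible, and every embedding uses the new path. So $\mathrm{OPT}=\Omega(n)$. The encoding remains valid, and its selections cost $O(n_0)=O(n^{\varepsilon/2})$, which is less than $\mathrm{OPT}/n^{1-\varepsilon}$ for large $n$. Theorem 4.4.1 gives at least $2^{n_0^{1/11}}\ge2^{n^{\varepsilon/23}}$ nodes. $\square$

## 6 A PLANAR LOWER BOUND FOR THE COMPACT MODEL

This chapter treats two links of equal demand on a hexagonal grid. Their flows will be the boundaries of a red region and a blue region of the plane. The two regions may overlap.

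### 6.1 Drawing an Assignment

Place $u=(i,j)$ at the point $100\,(i+j,\,j-i)$. Its *kernel* is the rectangle $u+[-15,15]\times[-75,75]$. A wire with midpoint $e$ is drawn in the strip $e+[-35,35]\times[-1,5]$. Thus wires enter a kernel on the left and leave it on the right.

**Wires:** Given an assignment $b$, let $\epsilon^-=1$ if the tile at the left end of the wire gives it bit 1, and $\epsilon^-=-1$ otherwise. Define $\epsilon^+$ in the same way for the right end. On an outer wire, both come from the prescribed bit.

A point $e+(s,t)$ of the strip is red if $\rho(s)\le t\le3$, and blue if $\theta(s)\le t\le5$, where

$$
\rho(s)=\begin{cases}-\epsilon^-&|s|\le10\\0&|s|>10,\end{cases}
\qquad
\theta(s)=\begin{cases}\epsilon^-&s<-5\\0&|s|\le5\\\epsilon^+&s>5.\end{cases}
$$

If $\epsilon^-=\epsilon^+$, the red and blue boundary curves along the wire stay at distance at least 1. Read upward at an end of the wire, the four curves spell $RBRB$ for bit 1 and $BRRB$ for bit 0.

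**Kernels:** Read the curves clockwise around a kernel. An entering bit 1 gives $RBRB$, a leaving bit 1 gives $BRBR$, and a bit 0 gives $BRRB$. A tile has equally many entering and leaving ones, so repeatedly deleting two equal adjacent letters empties the word.

The deletions pair the curve ends by color without crossings. Join the pairs by disjoint polygonal curves inside the kernel, and extend each colored region up to its curves. Fix one such drawing for each of the six tiles.

**Outer wires:** Cap each outer wire of bit 0 with two short nested curves. The wires of bit 1 lie on the two lower sides of the drawing, with $r$ entering on the left and $r-1$ leaving on the right. Prolong each horizontally, as a band of four parallel curves, until it is clear of the drawing.

Join the leaving bands to the lowest $r-1$ entering bands by nested loops below the drawing. Lead the remaining band to the boundary of an enclosing square of side $O(w)$. That boundary meets exactly four curves, in the order $RBRB$.

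**Rectangles:** We mark rectangles, each with an *owner* in $U$.

- The *blue rectangle* $u+[-49,49]\times[-90,90]$ is owned by $u$.
- The *red rectangle* $u+[-20,20]\times[-80,80]$ is owned by $u$.
- For each inner wire, the *red rectangle* $e+[-15,15]\times[-10,10]$ is owned by its left end.

Rectangles of one color have disjoint interiors, even when enlarged by 1 on each side. The coordinates give three properties, for an absolute constant $\gamma>0$.

- **(D1)** Whether a point is red can depend on $b$ only if it lies in a red rectangle, at distance more than 1 from the boundary. It then depends only on the tile of the owner. The same holds for blue.
- **(D2)** No colored point is within distance 2 of the top or bottom side of a marked rectangle.
- **(D3)** If two points at distance at most $\gamma$ differ in both colors, they are within distance 1 of the strip of a violated wire.

For (D3), the segment between the points meets a red curve and a blue curve. Away from violated wires, these curves are a fixed positive distance apart.

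### 6.2 Hiding the Drawing

Divide each marked rectangle $I\times J$ into $m$ *slots* $I\times J_a$ of equal height. For a point $p$ in a slot, let $\hat p$ be its image when the slot is stretched vertically onto the rectangle. By (D2), it will not matter to which slot a common side is given.

Let $I^+\times J^+$ be the rectangle enlarged by 1 on each side. Let $\kappa_a$ be the increasing bijection of $J^+$, linear on three intervals, that maps $J_a$ onto $J$. Let $\lambda$ equal 1 on $I$ and fall linearly to 0 at the ends of $I^+$. The *slide* for slot $a$ is

$$(s,t)\mapsto\bigl(s,\ \lambda(s)\kappa_a(t)+(1-\lambda(s))\,t\bigr)$$

on $I^+\times J^+$, and the identity elsewhere. It is a homeomorphism with Lipschitz constant $O(m)$. It stretches slot $a$ onto the rectangle, and sends the other slots to within distance 1 of the top or bottom side.

Let $\omega=(\alpha,\beta,X,Y)$. In a rectangle owned by $u$, the *selected* slot is $\alpha_u$ if the rectangle is red and $\beta_u$ if it is blue. Let $\Phi_\alpha$ apply the slides for all selected red slots, and let $\Psi_\beta$ apply those for all selected blue slots.

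The map $\Phi_\alpha$ moves points vertically, and fixes all points within distance 2 of the top or bottom of a blue rectangle. So it preserves each blue rectangle, and the part of it within distance 1 of its boundary.

We now color the square according to $\omega$. For a point $p$, write $p'=\Psi_\beta(p)$ and $p''=\Phi_\alpha(p')$.

- If $p'$ lies in slot $a$ of a red rectangle owned by $u$, then $p$ is red when $\widehat{p'}$ is red in a drawing with tile $X(u,a)$ at $u$. Otherwise $p$ is red when $p''$ is red in the drawing.
- If $p$ lies in slot $a$ of the blue rectangle of $u$, then $p$ is blue when $\Phi_\alpha(\hat p)$ is blue in a drawing with tile $Y(u,a)$ at $u$. Otherwise $p$ is blue when $p''$ is blue in the drawing.

In each "otherwise" case, $p''$ is outside the rectangles of that color. So by (D1) the rules are well defined.

**Virtual Network:** There are two disjoint links of demand 1. The four nodes have CPU demands 1, 2, 3 and 4.

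**Physical Substrate Network:** Divide the enclosing square into squares of side $\eta=\Theta(m^{-2})$, with a sufficiently small constant. Cut each along its rising diagonal. The core has one node for each triangle, and an edge of capacity 1 between triangles that share a side. It is a hexagonal grid with $O(w^2m^4)$ nodes.

Along the boundary, the red status changes across two lattice edges and the blue status across two others. These four edges alternate and do not depend on $\omega$. Their triangles are the terminals, and the hosts are attached as in Section 5.1.

The instance is infeasible. The CPU demands force the placement. Since all degrees are at most three, edge-disjoint paths would be node-disjoint. This is impossible in a planar graph when their ends alternate on the outer face.

**Lemma 6.2.1.** *This instance has an encoding in the Compact Model.*

*Proof.* Link 1 crosses every lattice edge with exactly one red end, keeping the red end on its left. Link 2 does the same for blue. Each flow either avoids a triangle or enters and leaves it once. With the terminals named accordingly, this gives a selection $\xi(\omega)$.

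Fix adjacent lattice points $p,q$. Then $|p'-q'|=O(m\eta)$ and $|p''-q''|=O(m^2\eta)\le\min(\gamma,1)$.

*Property (E1).* Consider the two arcs of link 1 across $pq$. If $p'$ and $q'$ both lie in red rectangles, the flows on these arcs depend only on $(\beta,X)$. Otherwise each of the two points is outside the red rectangles or within $O(m\eta)$ of the boundary of one. In the latter case its stretched image is within distance 1 of that boundary. By (D1), the flows then depend only on $(\alpha,\beta)$. Which case occurs depends only on $\beta$, so each of these arc flows is additive.

Consider the arcs of link 2. If $p$ and $q$ both lie in blue rectangles, the flows depend only on $(\alpha,Y)$. Otherwise they depend only on $(\alpha,\beta)$, by the same argument and the fact that $\Phi_\alpha$ preserves the part of a blue rectangle near its boundary. Thus every variable is additive, and so is every affine function.

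*Property (E2).* Suppose the edge across $pq$ is overloaded, so that $p$ and $q$ differ in both colors.

If one of them lies in an unselected blue slot, then $p'$ and $q'$ are within distance 2 of the top or bottom of a blue rectangle. There they are outside the red rectangles and fixed by $\Phi_\alpha$. By (D2) neither $p$ nor $q$ is red, a contradiction. So the blue statuses of $p,q$ are those of $p'',q''$ in the drawing of $b=Y[\beta]$.

If $p'$ or $q'$ lies in an unselected red slot, then $p''$ and $q''$ are within distance 2 of the top or bottom of a red rectangle. By (D2) neither is blue, again a contradiction. So the red statuses of $p,q$ are those of $p'',q''$ in the drawing of $X[\alpha]=b$.

By (D3), $b$ violates the wire next to $p''$. This wire depends only on the edge and the pointers. $\square$

**Theorem 6.2.1.** *Take the virtual network above, with two disjoint unit-demand links. For arbitrarily large $n$, there is an infeasible instance on an $n$-node planar substrate, with maximum degree three and unit bandwidths, such that every search tree solving it in the Compact Model has at least $2^{n^{1/11}}$ nodes.*

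*Proof.* This follows from Lemma 6.2.1 and Theorem 4.4.1. $\square$

The flows of this encoding may contain cycles. The theorem therefore does not cover the Flow-based Model with exact pricing over simple paths.

It does cover B&P that branches on robust splits and certifies its leaves with nonnegative arc costs in the pricing problem, as Dijkstra's algorithm requires. Adding cycles to a column cannot then lower its reduced cost. The certificates remain valid when such columns are admitted, and Chapter 4 applies to the enlarged model without change.

## 7 CONCLUDING REMARKS

This work determined when the Flow-based Model always has search trees of polynomial size, for fixed virtual networks with positive demands and pairwise different link demands. With robust inequalities this holds up to one link. With arbitrary inequalities it holds up to two links. From three links on, no branching rule or cut of the kind defined in Section 3.3 gives polynomial trees in the worst case, however the pricing problem is solved. This includes the cover inequalities proposed by Moura (2015).

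The bounds are asymptotic and concern constructed substrates, so they do not conflict with good performance on random ones. The small trees for two links are not claimed to be efficiently computable. Some limit on the number of premises in a step is necessary, since a step using all bandwidth constraints at once would solve any instance.

The exponent $1/11$ has not been optimized. It also remains open whether equal demands can force large trees in the Flow-based Model, for a fixed virtual network and exact pricing over simple paths.
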